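\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,theorem}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\tv}{\widetilde{v}}
\newcommand{\Var}{\operatorname{var}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
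\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}
\numberwithin{equation}{section}
\theoremstyle{change}\theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Cor}[Lem]{Corollary.}
\newtheorem{Def}[Lem]{Definition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large Global asymptotic equivalence for scalar affine stochastic\\[2mm]
delay differential equations without stability assumptions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the scalar equation
\[
 \dd X(t)=\int_{[-1,0]}X(t+u)\,a(\dd u)\,\dd t+\dd W(t),\qquad t\geq0,
\]
started from a known segment and observed continuously up to time $T$. The unknown signed measure $a$ ranges over a total variation ball, so the equation may be stable, critical or explosive. We prove that, as $T\to\infty$, the experiment splits in Le Cam's sense into two independent observations. The first is, after time $1$, a finite dimensional Ornstein--Uhlenbeck process whose eigenvalues are the characteristic roots to the right of a cut near the imaginary axis. The second is Gaussian white noise whose signal is the cepstrum of the remaining factor of the characteristic function. For a deterministic cut we obtain a polynomial rate on classes with a suitable root-free strip to the left of the cut. If the cut is drawn at random from a suitable finite list, the equivalence holds on the whole ball, with no condition on the roots. Applications to inference on the roots are given.
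\end{abstract}

\section{Introduction}

Let $(W(t))_{t\geq0}$ be a standard Wiener process and let $a$ be a finite signed measure on $[-1,0]$. We study the affine stochastic delay differential equation
\begin{equation}\label{SDDE}
 \begin{cases}
 \dd X(t)=\int_{[-1,0]}X(t+u)\,a(\dd u)\,\dd t+\dd W(t),& t\geq0,\\
 X(t)=X_0(t),& t\in[-1,0].
 \end{cases}
\end{equation}
A number $R\geq1$ is fixed throughout. The initial segment $X_0$ is a known deterministic continuous function with $|X_0|\leq R$. The parameter $a$ belongs to the set $\cM_R$ of measures with total variation at most $R$. We denote by $\cE_T$ the experiment of observing $X$ on $[0,T]$.

Outside the stationary case, the likelihood theory of \eqref{SDDE} has been developed locally and for small parametric families. Gushchin and K\"uchler \cite{GK99} found eleven types of behaviour for measures concentrated on $\{-1,0\}$. For the uniformly distributed delay $a(\dd u)=\vartheta\,\dd u$, Benke and Pap \cite{BP15} obtained local asymptotic normality (LAN) for $-\pi^2/2<\vartheta<0$, mixed normality for $\vartheta>0$, a periodic variant of it for $\vartheta<-\pi^2/2$, and quadraticity at the two remaining points. They treated the multiples of an arbitrary fixed measure in \cite{BP17}, and showed in \cite{BP21} that Ornstein--Uhlenbeck processes describe such a one-parameter family near a critical point. Larger families have been studied under stationarity: general parametric models by Gushchin and K\"uchler \cite{GK03}, an unknown delay by K\"uchler and Kutoyants \cite{KK}, and nonparametric weight functions by Rei{\ss} \cite{Rei02,Rei05}.

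These results leave open what the experiment looks like as a whole, when neither the shape of $a$ nor the regime is known. To describe our answer, consider the characteristic function
\[
 h_a(\lambda):=\lambda-\int_{[-1,0]}\ee^{\lambda u}\,a(\dd u).
\]
Its zeros in the half-plane $\Re\lambda\geq-1$ satisfy $|\lambda|\leq\ee R$. Since $|h_a(R+1)|\geq1$, Jensen's formula bounds their number, counted with multiplicity, by some $N=N(R)$; we take $N\geq3$. Given a \emph{cut} $\eta\in[0,1)$, let $\lambda_1,\dots,\lambda_n$, $n=n(a)$, be the zeros with real part at least $-\eta$, and put
\begin{equation}\label{factor}
 P_a(\lambda):=\prod_{j=1}^n(\lambda-\lambda_j),\qquad
 g_a(\lambda):=\frac{(\lambda+1)^{n-1}h_a(\lambda)}{P_a(\lambda)} .
\end{equation}
On the closed right half-plane $g_a$ has no zeros and $g_a(\lambda)=1+O(1/|\lambda|)$. Hence
\[
 \log g_a(\lambda)=\int_0^\infty\ee^{-\lambda t}c_a(t)\,\dd t
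\]
for a real function $c_a\in L^2(\RR_+)$, the \emph{cepstrum} of $g_a$.

We show that observing $X$ is asymptotically equivalent to observing two independent processes. One is an $n$-dimensional Ornstein--Uhlenbeck process with characteristic polynomial $P_a$, which the initial segment forces during the first unit of time. The other is the signal $c_a$ in white noise of level $T^{-1/2}$. Theorem \ref{main} gives this, with a rate, on the classes
\[
 \Theta(\sigma,\eta):=\{a\in\cM_R:\ h_a\text{ has no zero with }-\sigma<\Re\lambda<-\eta\},
\]
provided that $\eta+1/T$ is smaller than a suitable power of $\sigma/\log T$. These classes are infinite dimensional and need not shrink to a point. The roots to the right of the cut may collide, cross the imaginary axis, or be explosive at different rates. Theorem \ref{global} removes the condition on the roots by drawing the cut at random, and gives equivalence on all of $\cM_R$. No smoothness of $a$ is assumed in either theorem.

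The closest earlier equivalence result is that of Golubev, Nussbaum and Zhou \cite{GNZ}. They approximate a stationary Gaussian sequence with a smooth spectral density by white noise with the log-spectral density as signal, and our second factor is an analogue of this model. Equivalence theorems for recurrent autoregressions and diffusions are given in \cite{DR,DH,GN}. For autoregressions of finite order, factoring the characteristic polynomial according to the position of its roots is classical \cite{CW,Jeg}. We know of no earlier equivalence theorem for a nonparametric class that contains stable, critical and explosive processes together.

The usual passage from local to global equivalence by sample splitting is not available here. If $h_a$ has a root $v>0$, the first half of the sample determines it with precision $\ee^{-vT/2}$, whereas the whole sample gives $\ee^{-vT}$. We use instead Lemma \ref{coupling}, which requires no preliminary estimator.

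\section{Comparison of experiments}

We recall the necessary notions from Le Cam \cite{LC} and Le Cam and Yang \cite[Chapter 2]{LY}. All experiments are dominated and have Polish sample spaces. We write $\|\PP-\QQ\|:=\sup_A|\PP(A)-\QQ(A)|$.

\begin{Def}
The Le Cam distance between $\cE=(\PP_\theta)_{\theta\in\Theta}$ and $\cF=(\QQ_\theta)_{\theta\in\Theta}$ is
\[
 \Delta(\cE,\cF;\Theta):=\max\Big\{\inf_K\sup_{\theta\in\Theta}\|K\PP_\theta-\QQ_\theta\|,\
 \inf_K\sup_{\theta\in\Theta}\|K\QQ_\theta-\PP_\theta\|\Big\},
\]
where $K$ runs through the Markov kernels between the two sample spaces.
\end{Def}

Thus every procedure in one experiment is matched in the other, up to $\Delta$ and uniformly in $\theta$, for every loss with values in $[0,1]$. Conversely, by Le Cam's randomization criterion, $\Delta$ is the supremum of the absolute differences of the Bayes risks, taken over finitely supported priors, finite action spaces and such losses.

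The next lemma is a variant of Le Cam's comparison of canonical measures and of the coupling of likelihood processes used by Nussbaum \cite{Nus}. In this form the coupling may depend on the true parameter, and only parameters that fit one of the two samples have to be considered.

\begin{Lem}\label{coupling}
Let $p_\theta$ and $q_\theta$ be densities of $\PP_\theta$ and $\QQ_\theta$. Suppose that for each $\theta$ there are measurable sets $\cA_\theta$, $\cB_\theta$, a coupling $(X,Y)$ of $\PP_\theta$ and $\QQ_\theta$, and an event $\Omega_\theta$ of this coupling, such that $\PP_\theta(\cA_\theta)$, $\QQ_\theta(\cB_\theta)$ and $\PP(\Omega_\theta)$ are at least $1-\alpha$. Suppose that, for each $\theta'$,
\[
 \ee^{-\kappa}\,\frac{q_{\theta'}(Y)}{q_\theta(Y)}\leq\frac{p_{\theta'}(X)}{p_\theta(X)}\leq\ee^{\kappa}\,\frac{q_{\theta'}(Y)}{q_\theta(Y)}
 \quad\text{a.s.\ on }\ \Omega_\theta\cap\big(\{X\in\cA_{\theta'}\}\cup\{Y\in\cB_{\theta'}\}\big).
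\]
Then $\Delta(\cE,\cF;\Theta)\leq3\alpha+2\kappa$.
\end{Lem}

\section{Radon--Nikodym derivatives}

A hat denotes the Laplace transform of a function or a measure on $\RR_+$. For processes, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2[0,T]$, and $\int y\,\dd W$ is the It\^o integral over $[0,T]$. For functions on $\RR_+$ we use $(\cdot,\cdot)$ and $\|\cdot\|_p$. All convolutions are over $[0,t]$.

The initial segment enters \eqref{SDDE} through
\[
 \varphi_a(t):=\int_{[-1,-t)}X_0(t+u)\,a(\dd u),\qquad
 \mu_a(\dd t):=X_0(0)\,\delta_0(\dd t)+\varphi_a(t)\,\dd t ,
\]
where $\varphi_a=0$ on $[1,\infty)$. Put $\xi:=\mu_a+\dd W$, that is,
\[
 (k*\xi)(t):=\int_{[0,t]}k(t-s)\,\mu_a(\dd s)+\int_0^tk(t-s)\,\dd W(s).
\]
The variation of constants formula (see \cite{BP17}) reads $X=x_{0,a}*\xi$ on $\RR_+$, where the fundamental solution $x_{0,a}$ has Laplace transform $1/h_a$.

We now define the two approximating experiments. Write $P_a(\lambda)=\lambda^n+\sum_{i<n}p_i\lambda^i$. In the experiment $\cO_T$ one observes $n(a)$ and $(Z(t))_{t\in[0,T]}$, where
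\begin{equation}\label{OU}
 \dd Z(t)=\Big(\varphi_a(t)-\sum_{i=0}^{n-1}p_iZ_i(t)\Big)\dd t+\dd\tW(t),\qquad Z(0)=X_0(0),
\end{equation}
with $Z_{n-1}:=Z$ and $Z_{i}(t):=\int_0^tZ_{i+1}(s)\,\dd s$. After time $1$, the vector $(Z_0,\dots,Z_{n-1})$ is an Ornstein--Uhlenbeck process whose drift matrix has eigenvalues $\lambda_1,\dots,\lambda_n$. If $X_0=0$, this holds from time $0$, and the law of $Z$ depends on $a$ only through $P_a$. For $n=0$ the sum in \eqref{OU} is empty.

In the experiment $\cG_T$ one observes
\begin{equation}\label{WN}
 \dd Y(t)=c_a(t)\,\dd t+T^{-1/2}\,\dd B(t),\qquad t\in\RR_+ .
\end{equation}
In the product $\cO_T\otimes\cG_T$ the Wiener processes $\tW$ and $B$ are independent. We put $B(f):=\int_0^\infty f\,\dd B$.

For a fixed $a$, each of $W$, $\tW$, $B$ is a function of the observation. A prime marks the corresponding object for a second parameter $a'$. Girsanov's theorem (see Liptser and Shiryaev \cite[Section 7.6]{LS}) gives the following formulas.

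\begin{Lem}\label{RN}
Let $a,a'\in\cM_R$ and $\psi:=\varphi_{a'}-\varphi_a$. Let $\nu_0$ be the measure on $[0,1]$ with $\widehat\nu_0=h_{a'}-h_a$, and put $u:=\nu_0*X$. The laws of $X$ under $a$ and $a'$ are equivalent,
\begin{equation}\label{WW}
 \dd W'=\dd W+(u-\psi)\,\dd t,\qquad\xi'=\xi+u\,\dd t,
\end{equation}
and the log-likelihood ratio of $a'$ to $a$ in $\cE_T$ is
\[
 \Lambda_\cE=-\int(u-\psi)\,\dd W-\tfrac12\|u-\psi\|^2 .
\]
If $n(a')=n(a)$, put $\tv:=\sum_i(p_i'-p_i)Z_i$ and $c:=c_{a'}-c_a$. Then the two laws in $\cO_T\otimes\cG_T$ are equivalent, $\dd\tW'=\dd\tW+(\tv-\psi)\,\dd t$, $\dd B'=\dd B-\sqrt T\,c\,\dd t$, and the log-likelihood ratio is
\[
 \Lambda_{\cO\cG}=-\int(\tv-\psi)\,\dd\tW-\tfrac12\|\tv-\psi\|^2+\sqrt T\,B(c)-\tfrac T2\|c\|_2^2 .
\]
\end{Lem}

\section{Global asymptotics of the experiments}

\begin{Thm}\label{main}
There is a constant $C$, depending only on $R$, such that for all $T\geq3$ and $0\leq\eta<\sigma\leq1$, with $\cO_T$ and $\cG_T$ formed with the cut $\eta$,
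\[
 \Delta\big(\cE_T,\ \cO_T\otimes\cG_T;\ \Theta(\sigma,\eta)\big)
 \leq C\Big(\frac{\log T}{\sigma}\Big)^{C}\Big(\eta+\frac1T\Big)^{1/(4N+2)} .
\]
\end{Thm}

\begin{Thm}\label{global}
There are constants $D>1$ and $C$, depending only on $R$, such that the following hold for all sufficiently large $T$.
\begin{enumerate}
\item[\rm(i)] Put $s_k:=(\log T)^{-D^k}$, and let $K$ be the largest $k$ with $s_k\geq1/T$. Let $\cF_T$ be the experiment in which an index $k$ is drawn uniformly from $\{1,\dots,K\}$, and one observes $k$ together with $\cO_T\otimes\cG_T$ formed with the cut $s_k$. Then
\[
 \Delta(\cE_T,\cF_T;\cM_R)\leq\frac{C}{\log\log T}.
\]
\item[\rm(ii)] Put $\kappa_k:=D^{k-N-1}$. The $N+1$ classes $\Theta(T^{-\kappa_{k-1}},T^{-\kappa_k})$, $1\leq k\leq N+1$, cover $\cM_R$. On each of them, with the cut $T^{-\kappa_k}$, we have $\Delta(\cE_T,\cO_T\otimes\cG_T)\leq CT^{-\kappa_0}$.
\end{enumerate}
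\end{Thm}

We do not claim that these rates are optimal, and the randomizations are not constructed explicitly.

\begin{Rem}
Take $a(\dd u)=\vartheta\,\dd u$ and $\eta=0$. For $-\pi^2/2<\vartheta<0$ we have $n=0$, and the information comes from $\cG_T$. At the critical points $0$ and $-\pi^2/2$ we have $P_a=\lambda$ and $P_a=\lambda^2+\pi^2$. For $\vartheta>0$ the polynomial $P_a$ has one positive root, and for $\vartheta<-\pi^2/2$ it has an explosive conjugate pair. These are the five cases of \cite{BP15}. In each of them the scalar parameter is governed by one factor of the product. When $a$ is unknown as a measure, the two factors carry information on different coordinates.
\end{Rem}

\begin{Rem}
Theorem \ref{main} does not extend to a fixed cut $\eta>0$. Take $X_0=0$ and $a(\dd u)=\vartheta\,\dd u$ with $\vartheta<0$ close to $0$. The only root in $\Re\lambda\geq-1$ is a real root $\rho\in(-\eta,0)$. Both experiments are LAN in $\vartheta$. With a dot for $\partial_\vartheta$, the information in $\cO_T\otimes\cG_T$ is $\dot\rho^2/(2|\rho|)+\|\dot c_a\|_2^2$. By \cite[Proposition 4.1]{BP15}, the information in $\cE_T$ is $\int_0^\infty(\dot c_a(t)-\dot\rho\,\ee^{\rho t})^2\,\dd t$. The difference is $2\dot\rho\,(\partial_\vartheta\log g_a)(-\rho)$. It tends to $1$ as $\vartheta\uparrow0$, because at $\vartheta=0$ we have $\dot\rho=1$ and $\partial_\vartheta\log g_a(\lambda)=(\lambda-1+\ee^{-\lambda})/\lambda^2$. So the local limit experiments differ.
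\end{Rem}

\section{Inference for the characteristic roots}

In this section $X_0=0$. We write $d_T:=C(\sigma^{-1}\log T)^C(\eta+1/T)^{1/C}$, with a sufficiently large $C=C(R)$.

The coordinates $P_a$ and $g_a$ can be varied independently. If $\widetilde P$ is a real monic polynomial of degree $n(a)$ with zeros in $|\lambda|\leq\ee R$, then, by Lemma \ref{det}(iii),
\begin{equation}\label{swap}
 \widetilde P\,h_a/P_a\ \text{ is the characteristic function of a measure in }\cM_{R'},
\end{equation}
where $R'$ depends only on $R$. The choice $\widetilde P=(\lambda+1)^n$ defines a stable measure $a^\circ$. Let $\cE_T^\circ$ be the experiment of observing the solution of \eqref{SDDE} with $a^\circ$ in place of $a$.

\begin{Cor}\label{stab}
If $X_0=0$, then $\Delta\big(\cE_T,\cO_T\otimes\cE_T^\circ;\Theta(\sigma,\eta)\big)\leq d_T$.
\end{Cor}

On these classes, every problem with bounded loss therefore reduces to one about a stable delay equation and an independent equation without delay. The next corollary shows that, for inference on $P_a$, ignorance of the rest of the measure costs nothing asymptotically.

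\begin{Cor}\label{oracle}
Let $X_0=0$, $\Theta\subset\Theta(\sigma,\eta)$ and $\cP:=\{P_a:a\in\Theta\}$. Consider a loss with values in $[0,1]$, which may depend on $T$, and which depends on $a$ only through $P_a$. Let $\mathfrak R_\cE$ be the minimax risk in $\cE_T$ over $\Theta$, and $\mathfrak R_\cO$ the minimax risk in $\cO_T$ over $\cP$. Then $\mathfrak R_\cE\leq\mathfrak R_\cO+d_T$. If $\Theta$ has a subfamily on which $g_a$ is constant and $P_a$ runs through $\cP$, then $|\mathfrak R_\cE-\mathfrak R_\cO|\leq d_T$.
\end{Cor}

Such subfamilies are produced by \eqref{swap}. For example, let $\sigma$ be fixed, let $\eta$ be a negative power of $T$, and let $n=1$ on $\Theta$. Then the growth rate $\lambda_1$ can be estimated and tested as well as the drift of $\dd Z=\lambda_1Z\,\dd t+\dd\tW$. This holds uniformly from the nearly stable to the explosive range, with $a$ otherwise unknown.

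\section{Proofs}

\noindent{\bf Proof of Lemma \ref{coupling}.}
Draw $\theta$ from a finitely supported prior $\pi$, and then $(X,Y)$ from the coupling attached to $\theta$. Let $\pi_X$ and $\pi_Y$ be the posteriors given $X$ and given $Y$. Put $S:=\{\theta':X\in\cA_{\theta'}\text{ or }Y\in\cB_{\theta'}\}$. Then
\[
 \EE\,\pi_X(S^c)\leq\EE\,\pi_X\{\theta':X\notin\cA_{\theta'}\}=\sum_{\theta'}\pi(\theta')\,\PP_{\theta'}(\cA_{\theta'}^c)\leq\alpha,
\]
and likewise $\EE\,\pi_Y(S^c)\leq\alpha$. On $\Omega_\theta$, the ratio of $\pi_X(\cdot\mid S)$ to $\pi_Y(\cdot\mid S)$ lies between $\ee^{-2\kappa}$ and $\ee^{2\kappa}$, unless $S$ is null for both. Hence $\EE\|\pi_X-\pi_Y\|\leq3\alpha+2\kappa$. A Bayes risk is the expectation of the minimal posterior loss, which is $1$-Lipschitz in the posterior. The randomization criterion finishes the proof.
\proofend

\noindent{\bf Conventions.}
Fix $T,\sigma,\eta$ as in Theorem \ref{main}, and put
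\[
 L:=8\sigma^{-1}\log T,\qquad\varepsilon:=\eta+1/T,\qquad\beta:=\varepsilon^{1/(2N+1)},\qquad\omega_l:=2\pi l/T\quad(l\in\ZZ).
\]
Constants $C,C_1,\dots$ depend only on $R$. We write $x\lesssim y$ or $x=\tO(y)$ if $|x|\leq CL^Cy$. Theorem \ref{main} says that $\Delta\lesssim\sqrt\beta$. Since $\Delta\leq1$, we may assume that $C_0L^{C_0}\sqrt\beta\leq1$ with $C_0$ as large as we wish. Then
\[
 1/T\leq\varepsilon\leq\beta,\qquad T^{-1/12}\leq\sqrt\beta,\qquad\eta\leq1/(4L),
\]
and every quantity that is $\tO(\sqrt\beta)$ is as small as we wish. An event is \emph{likely} if its probability is at least $1-C/T$.

A \emph{kernel} is a function on $\RR_+$, extended by zero. Its variation $\Var f$ includes the jump at $0$. For a measure or a kernel $\nu$ put $\|\nu\|_w:=\int\ee^{t/L}|\nu|(\dd t)$. Let $V$ be the space of kernels that vanish at infinity and satisfy $\|f\|_V:=\|\dd f\|_w<\infty$. Then
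\[
 |f(t)|\leq\ee^{-t/L}\|f\|_V,\quad\|f\|_w\leq L\|f\|_V,\quad\|\nu*f\|_V\leq\|\nu\|_w\|f\|_V,\quad|\widehat f(\ii\omega)|\lesssim\frac{\|f\|_V}{1+|\omega|}.
\]
Let $\chi$ run through the Haar basis of $L^2(\RR_+)$, where $\chi$ is supported in $[m,m+1)$ and has level $j\geq0$. The indicator of $[m,m+1)$ counts as level $0$. Define
\begin{gather*}
 \|f\|_\sharp:=\sum_\chi(1+m)(1+m+j)\,|(f,\chi)|,\qquad
 |f|_*:=\sup_\omega|\widehat f(\ii\omega)|+T^{-1}\|f\|_V,\\
 \|f\|_\flat:=\|f\|_\sharp+\sqrt{\beta T}\,|f|_* .
\end{gather*}
Splitting at $t=2L\log T$, respectively at $|\omega|=T$, gives
\begin{gather}
 \|f\|_1+|f|_*\lesssim\|f\|_2+T^{-1}\|f\|_V,\label{n1}\\
 \int_\RR\frac{|\widehat f(\ii\omega)|}{1+|\omega|}\,\dd\omega+\frac1T\sum_l\frac{|\widehat f(\ii\omega_l)|}{1+|\omega_l|}\lesssim|f|_* .\label{n2}
\end{gather}
For given $m$ and $j$, the sum of the $|(f,\chi)|$ is at most a constant times each of $2^{j/2}\|f\|_2$, $2^{-j/2}\Var f$ and $2^{-j/2}\ee^{-m/L}\|f\|_V$. Use the geometric mean of the first two bounds if $m\leq3L\log T$ and $2^j\leq T^6$, and the third bound otherwise. This gives
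\begin{equation}\label{n3}
 \|f\|_\sharp\lesssim(\|f\|_2\Var f)^{1/2}+T^{-2}\|f\|_V\lesssim\|f\|_V .
\end{equation}
Let $\cT$ consist of the kernels $\cos(\omega t)1_{[0,L)}(t)$ and $\sin(\omega t)1_{[0,L)}(t)$ with $\omega\in T^{-1}\ZZ\cap[0,T]$. Call $f\in V$ \emph{short} if $\int\ee^{\sigma t/4}|\dd f|\lesssim1$. For a short $f$ we have $\|f\|_V\lesssim1$ and $\int_L^\infty|f|\lesssim T^{-2}$, and $\widehat f(\ii\,\cdot)$ has Lipschitz constant $\tO(1)$. Hence
\begin{equation}\label{n4}
 |f|_*\lesssim\max_{e\in\cT}|(e,f)|+1/T\qquad\text{if $f$ is short.}
\end{equation}

We shall often use the following \emph{Haar argument}. Let $\Gamma(f)$ be a random variable, or a random element of $L^2[0,T]$, that is linear in $f$ and continuous in probability for the norm $\|(1+t)f\|_2$. Suppose that $\PP(|\Gamma(\chi)|>xs(1+m))\leq C\ee^{-x/C}$ for all $\chi$ and $x$. Take a union bound with $x=C_1(\log T+m+j)$ and expand $f$. We obtain one likely event on which
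\[
 |\Gamma(f)|\lesssim s\|f\|_\sharp\qquad\text{a.s., for each }f\in V.
\]
The same argument applies to bilinear maps, and the $O(T^2)$ members of $\cT$ can be included in the union bound. For polynomials of degree at most two in Gaussian variables, the required tail bound follows from a bound on the second moment, by hypercontractivity \cite[Chapters 5 and 6]{Jan}.

In the next five lemmas $a\in\Theta(\sigma,\eta)$ is fixed and dropped from the notation. The letter $r$ denotes a real polynomial of degree less than $n$, or its coefficient vector, with Euclidean norm $|r|$. We define $q_r$ by $\widehat q_r=r/P$ and put $v_r:=q_r*\xi$. If \eqref{OU} is driven by $W$, then $v_r=\sum_ir_iZ_i$.

\begin{Lem}\label{det}
\begin{enumerate}
\item[\rm(i)] The functions $g-1$, $1/g-1$ and $\log g$ are Laplace transforms of short kernels.
\item[\rm(ii)] If $\|\nu\|_w<\infty$, then $\widehat\nu\,r/P=r_1/P+\widehat k$ with unique $r_1$ of degree less than $n$ and $k\in V$, and $|r_1|+\|k\|_V\lesssim|r|\,\|\nu\|_w$. The function $\widehat\nu/h$ has a representation of the same form with $|r_1|+\|k\|_V\lesssim\|\nu\|_w$.
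\item[\rm(iii)] The function $rh/P$ is the Laplace transform of a measure $\nu_r$ on $[0,1]$ with total variation at most $C|r|$. In particular, $v_r=\nu_r*X$.
\end{enumerate}
\end{Lem}

\noindent{\bf Proof.}
(i) On $\Re\lambda\geq-3/4$ we have
\[
 g=1+\widehat k_0+O\big((1+|\lambda|)^{-2}\big),\qquad
 \widehat k_0(\lambda):=\frac{\alpha-\int\ee^{\lambda u}a(\dd u)}{\lambda+1},
\]
with a real constant $|\alpha|\leq C$. This is immediate for large $|\lambda|$. For bounded $\lambda$ it follows from the maximum principle for the entire function $h/P$.

Let $P^*$ be the monic polynomial formed from all zeros of $h$ in $\Re\lambda\geq-1$. The function $h/P^*$ has no zeros there, is uniformly bounded on bounded sets, and has modulus at least $1/C$ at $R+1$. By Harnack's inequality it is uniformly bounded away from zero on bounded subsets of $\Re\lambda\geq-3/4$. The zeros of $P^*/P$ have real part at most $-\sigma$, so $1/|g|\lesssim1$ on $\Re\lambda\geq-3\sigma/4$. Integrating the logarithmic derivative gives $|\log g|\lesssim1$ on $\Re\lambda\geq-\sigma/2$.

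On the last half-plane, each of the three functions therefore equals $\pm\widehat k_0+\Psi$ with $|\Psi|\lesssim(1+|\lambda|)^{-2}$. The kernel $k_0$ is short. By the Paley--Wiener theorem, $\Psi=\widehat k$ for an absolutely continuous $k$ with $k(0)=0$ and $\|\ee^{\sigma t/2}\,\dd k/\dd t\|_2\lesssim1$. By the Cauchy--Schwarz inequality, $k$ is short.

(ii) If $\lambda_0$ is a zero of $P$, then $(\widehat\nu(\lambda)-\widehat\nu(\lambda_0))/(\lambda-\lambda_0)$ is the transform of
\[
 k(t)=-\int_{(t,\infty)}\ee^{-\lambda_0(s-t)}\,\nu(\dd s).
\]
Since $\Re\lambda_0\geq-1/(2L)$, we have $\|k\|_w\leq2L\|\nu\|_w$. Since $\dd k=\lambda_0k\,\dd t+\nu-\widehat\nu(\lambda_0)\delta_0$, also $\|k\|_V\lesssim\|\nu\|_w$. Write $r/P=\sum_jb_j\prod_{i\leq j}(\lambda-\lambda_i)^{-1}$, where $|b_j|\leq C|r|$, and apply this step repeatedly. Uniqueness holds because $r_1/P$ is holomorphic in $\Re\lambda>-1/L$ only if $r_1=0$. For the second claim, write $\widehat\nu/h=(\widehat\nu/g)(\lambda+1)^{n-1}/P$ and use (i). If $n=0$, we simply have $r_1=0$.

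(iii) The measure $\nu_r$ has the atom $q_r(0)$ at $0$ and the density $\frac{\dd}{\dd t}q_r(t)-\int q_r(t+u)\,a(\dd u)$. This density is bounded by $C|r|$ on $[0,1]$. It vanishes for $t>1$, because $P$ divides $h$. This argument holds for every $a\in\cM_R$ and every cut.
\proofend

\begin{Lem}\label{ou}
On a likely event, for all $r$,
\[
 \Big|\int v_r\,\dd W\Big|\lesssim\|v_r\|,\qquad\sqrt T\,|r|\lesssim\sqrt\varepsilon\,\|v_r\| .
\]
\end{Lem}

\noindent{\bf Proof.}
Let $n\geq1$. Let $A$ be the companion matrix of $P$ and $b$ the last unit vector, so that $q_r(t)=r^\top\ee^{At}b$. Put
\[
 x:=(\ee^{A\,\cdot}b)*\xi,\qquad J:=\int_0^Txx^\top\dd t,\qquad G_t:=\int_0^t\ee^{As}bb^\top\ee^{A^\top s}\,\dd s,\qquad G:=G_T .
\]
Then $v_r=r^\top x$. The matrices $A$ lie in a compact set of companion matrices, so $G_1\geq I/C$. We first show that, on a likely event,
\begin{equation}\label{JG}
 C^{-1}T^{-4n}G\leq J\leq CT^2G .
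\end{equation}
Young's inequality gives $\|q_r*\mu\|^2\leq Cr^\top Gr$. Hence $\EE J\leq CTG$, and Markov's inequality for $\operatorname{tr}(G^{-1}J)$ gives the upper bound.

For the lower bound choose $\tau=\tau(R)\in(0,1]$ so small that $M:=\tau^{-1/2}\int_0^\tau\ee^{As}\,\dd s$ satisfies $|\det M|\geq1/C$. Put $\zeta:=\tau^{-1/2}W(\tau)$. Then $x=x^\perp+\zeta y$, where $x^\perp$ is independent of $\zeta$, and $y$ is deterministic with $y(t)=M\ee^{A(t-\tau)}b$ for $t\geq\tau$. Given $x^\perp$, the determinant of $J$ is a polynomial in $\zeta$ of degree $2n$, with leading coefficient
\[
 \det\int_0^Tyy^\top\dd t\geq(\det M)^2\det G_{T-\tau}\geq C^{-1}\det G .
\]
The last step uses $G=G_\tau+\ee^{A\tau}G_{T-\tau}\ee^{A^\top\tau}\leq C\ee^{A\tau}G_{T-\tau}\ee^{A^\top\tau}$. It is likely that $\zeta$ has distance at least $1/T$ from all zeros of this polynomial. Then $\det J\geq C^{-1}T^{-2n}\det G$, which together with the upper bound proves \eqref{JG}.

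Next we use the method of mixtures \cite{PLS}. Let $s:=\int x\,\dd W$ and $G^-:=T^{-4n}G$. Integrating $\EE\exp(\theta^\top s-\frac12\theta^\top J\theta)\leq1$ over $\theta\sim\mathcal N(0,(G^-)^{-1})$ shows that, with probability at least $1-1/T$,
\[
 s^\top(G^-+J)^{-1}s\leq2\log T+\log\det\big(I+(G^-)^{-1}J\big).
\]
By \eqref{JG}, this gives $s^\top J^{-1}s\leq C\log T$, which is the first claim.

For the second claim put $\ell:=1/(\varepsilon\log^2T)$. Then $4\leq\ell\leq T/\log^2T$ and $\eta\ell\leq1$. We begin with an inequality of Tur\'an type. If $S_\tau$ is the forward shift by $\tau$, then $\prod_j(1-\ee^{-\lambda_j\tau}S_\tau)q_r=0$. Hence $|q_r(t)|\leq C\sum_{i=1}^n|q_r(t+i\tau)|$ for $0<\tau\leq\ell/(4n)$. Squaring and averaging over these $\tau$ and over $t\in[0,1]$, we obtain
\[
 |r|^2\leq C\,r^\top G_1r\leq\frac C\ell\int_0^{\ell/2}q_r(t)^2\,\dd t .
\]
Now use a block small-ball argument, as in \cite{Sim}. Divide $[0,T]$ into $\lfloor T/\ell\rfloor$ blocks of length $\ell$ and a remainder. Given the past, $v_r$ is Gaussian on each block, and the conditional mean of its squared norm there is at least $\int_0^\ell(\ell-t)q_r(t)^2\,\dd t\geq\ell^2|r|^2/C$. A Gaussian element $y$ satisfies $\EE\|y\|^4\leq3(\EE\|y\|^2)^2$. By the Paley--Zygmund inequality, half of this conditional mean is reached with conditional probability at least $1/12$. By Azuma's inequality,
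\[
 \PP\big(\|v_r\|^2<T\ell|r|^2/C\big)\leq\exp(-\log^2T/C)\qquad\text{for each }r.
\]
Apply this on a net of the ellipsoid $r^\top Gr=1$ with mesh $T^{-2n-2}$ in the norm given by $G$. The net has at most $T^C$ points. On the event \eqref{JG}, moving to the nearest point of the net changes $\|v_r\|$ and $\sqrt{T\ell}\,|r|$ by at most $CT^{-2n-1}$, whereas $\|v_r\|\geq T^{-2n}/C$. So it is likely that $T\ell|r|^2\leq C\|v_r\|^2$ for all $r$.
\proofend

For a Hilbert--Schmidt operator $K$ on $L^2[0,T]$ we write $K\dot W:=\int K(\cdot,s)\,\dd W(s)$, and $I_W(K)$ for the double Wiener--It\^o integral of its kernel. Thus
\[
 \EE\|K\dot W\|^2=\|K\|_\HS^2,\quad\EE I_W(K)^2\leq2\|K\|_\HS^2,\quad
 \langle K_1\dot W,K_2\dot W\rangle=\langle K_1,K_2\rangle_\HS+I_W(K_1^*K_2).
\]
For a kernel $f$, let $F$ be the operator of convolution with $f$ on $L^2[0,T]$, and put
\[
 S(f):=\int(f*\xi)\,\dd W=I_W(F)+\int(f*\mu)\,\dd W .
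\]

\begin{Lem}\label{quad}
There is a likely event on which the following hold a.s., for each $f\in V$, each $e\in\cT$ and each $\nu$ with $\|\nu\|_w<\infty$:
\begin{gather}
 |S(f)|\lesssim\sqrt T\,\|f\|_\sharp,\qquad|S(e)|+\|e*\xi\|\lesssim\sqrt T,\label{q1}\\
 \big|\,\|f*\xi\|^2-T\|f\|_2^2\,\big|\lesssim\big(T\,|f|_*\|f\|_1\|f\|_2\|f\|_V\big)^{1/2}+\|f\|_\sharp^2+T^{-1}\|f\|_V^2,\label{q2}\\
 |\langle e*\xi,f*\xi\rangle-T(e,f)|\lesssim\sqrt T\,\|f\|_V,\label{q3}\\
 \Big|\int(\nu*X)\,\dd W\Big|\lesssim\|\nu*X\|+\sqrt T\,\|\nu\|_w.\label{q4}
\end{gather}
\end{Lem}

\noindent{\bf Proof.}
Since $\EE S(f)^2=\EE\|f*\xi\|^2\leq CT\|f\|_2^2$, the Haar argument gives \eqref{q1}. For two kernels put
\begin{gather*}
 (f_1\diamond f_2)(t):=\int_0^\infty\big(f_1(t+s)f_2(s)+f_2(t+s)f_1(s)\big)\,\dd s,\qquad t\geq0,\\
 \Gamma(f_1,f_2):=\langle f_1*\xi,f_2*\xi\rangle-T(f_1,f_2)-S(f_1\diamond f_2).
\end{gather*}
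Suppose that $f_1,f_2$ have unit $L^2$ norm and support in $[0,M]$, $M\geq1$. For $s'<s$, the sum of the values of the kernel of $F_1^*F_2$ at $(s,s')$ and $(s',s)$ is $(f_1\diamond f_2)(s-s')$, with the defining integral stopped at $T-s$. Stopping the integral changes it by at most $2$, and only if $T-s\leq M$ and $s-s'\leq M$. Moreover, $\langle F_1,F_2\rangle_\HS=\int(T-t)^+f_1f_2\,\dd t$ differs from $T(f_1,f_2)$ by at most $M$. The terms containing $\mu$ have second moment at most $CM$. Hence $\EE\Gamma(f_1,f_2)^2\leq CM^2$, and the Haar argument gives
\[
 |\Gamma(f,f)|\lesssim\|f\|_\sharp^2,\qquad|\Gamma(e,f)|\lesssim\|f\|_\sharp .
\]
By the Plancherel and Young inequalities,
\[
 \|f\diamond f\|_2\leq2|f|_*\|f\|_2,\qquad\Var(f\diamond f)\leq C\|f\|_1\Var f,\qquad\|f_1\diamond f\|_V\leq C\|f_1\|_w\|f\|_V .
\]
Together with \eqref{n3} and \eqref{q1}, this proves \eqref{q2} and \eqref{q3}.

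Finally, Lemma \ref{det}(ii) gives $\nu*X=v_r+k*\xi$ with $\|k\|_V\lesssim\|\nu\|_w$. By \eqref{q1} and \eqref{q2}, $|S(k)|+\|k*\xi\|\lesssim\sqrt T\|\nu\|_w$. On the event of Lemma \ref{ou} we have $|\int v_r\,\dd W|\lesssim\|\nu*X\|+\|k*\xi\|$, and \eqref{q4} follows.
\proofend

We now isolate the part of the noise that drives the roots of $P$. Call $l\in\ZZ$ \emph{resonant} if $\ii\omega_l$ is within distance $\beta$ of a zero of $P$. The set of resonant indices is symmetric and has at most $C\beta T$ elements. Let $\cK\subset L^2[0,T]$ be the sum of three real subspaces:
\begin{itemize}
\item the span of the resonant Fourier modes $\ee^{\pm\ii\omega_lt}$;
\item the space $L^2[0,1]$;
\item the solutions of $P(\frac{\dd}{\dd t})^2P(-\frac{\dd}{\dd t})^2z=0$, a space of dimension $4n$.
\end{itemize}
Let $\Pi$ and $\Pi_1$ be the orthogonal projections onto $\cK$ and onto the first subspace. Put $\Pi_0:=\Pi-\Pi_1$ and $\Pi^\perp:=I-\Pi$. For a kernel $f$, let $F^\circ$ be the Fourier multiplier on $L^2[0,T]$ with symbol $\widehat f(\ii\omega_l)$, that is, circular convolution with $f$. It commutes with $\Pi_1$.

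\begin{Lem}\label{cross}
There is a likely event on which, a.s.\ for each $r$ and each $f\in V$,
\[
 \|\Pi(f*\xi)\|\lesssim\|f\|_\flat,\qquad|\langle v_r,f*\xi\rangle|\lesssim\|v_r\|\,\|f\|_\flat .
\]
\end{Lem}

\noindent{\bf Proof.}
If $f$ is a Haar function, then $F$ and $F^\circ$ have operator norm at most $1$, and
\begin{equation}\label{circ}
 \|F-F^\circ\|_\HS\leq2\sqrt{1+m},\qquad\|\Pi_0F^\circ\|_\HS+\|F^\circ\Pi_0\|_\HS\leq C .
\end{equation}
Indeed, if $m+1\leq T$, then $\|F-F^\circ\|_\HS^2=\int tf(t)^2\,\dd t$. Otherwise both operators have Hilbert--Schmidt norm at most $\sqrt T$. For the second bound, let $U$ be the restriction of $I-\Pi_1$ to $L^2[0,1]$. On this space $\|\Pi_1y\|^2\leq C\beta\|y\|^2$, so $U^*U\geq I/4$. Hence the projection onto the range of $U$ is at most $4UU^*$, and $\Pi_0$ exceeds it by a projection of rank at most $4n$. Consequently
\[
 \|\Pi_0F^\circ\|_\HS^2\leq4\|1_{[0,1]}F^\circ(I-\Pi_1)\|_\HS^2+4n\leq4+4n .
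\]
The same computation applies to the adjoint of $F^\circ$.

By \eqref{circ} and the Haar argument, $\|\Pi(f*\xi)-\Pi_1F^\circ\dot W\|\lesssim\|f\|_\sharp$. Moreover, $\|\Pi_1F^\circ\dot W\|\leq|f|_*\|\Pi_1\dot W\|$, and $\|\Pi_1\dot W\|\lesssim\sqrt{\beta T}$ is likely. This proves the first claim.

Let $Q$ be the operator of convolution with $q_r$. Let $Q^\circ$ be the multiplier with symbol $(r/P)(\ii\omega_l)$ at non-resonant $l$ and $0$ at resonant $l$. The symbol is bounded by $C\beta^{-N}|r|/(1+|\omega_l|)$. We claim that
\begin{equation}\label{QQ}
 Q\Pi^\perp=Q^\circ\Pi^\perp,\qquad\Pi^\perp Q=\Pi^\perp Q^\circ,\qquad\|Q^\circ\|_\HS\leq C\beta^{-N}\sqrt T\,|r| .
\end{equation}
The last bound follows from the bound on the symbol. Let $y\perp\cK$, extended by zero. The entire function $\widehat y$ is divisible by $P^2$ and vanishes at the resonant points $\ii\omega_l$. The convolution $q_r*y$ vanishes on $[T,\infty)$, because $q_r(t-\cdot)\in\cK$ for $t\geq T$. So the Fourier coefficients of $Qy$ are, up to normalization, the values of $r\widehat y/P$ at the points $\ii\omega_l$. These vanish at resonant $l$, even if $P(\ii\omega_l)=0$. Hence $Qy=Q^\circ y$. We used only the first and the third subspace, and these are invariant under the reflection $t\mapsto T-t$. This reflection transforms $Q$ and $Q^\circ$ into their adjoints, which gives the second identity.

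On $[1,T]$ the function $q_r*\mu$ solves $P(\frac{\dd}{\dd t})z=0$. Hence $q_r*\mu\in\cK$, and
\[
 \langle v_r,f*\xi\rangle=\langle\Pi v_r,\Pi(f*\xi)\rangle+\langle\Pi^\perp Q^\circ\dot W,f*\xi\rangle .
\]
The first term is $\tO(\|v_r\|\|f\|_\flat)$. For a Haar function $f$, the second term has standard deviation at most $C\|Q^\circ\|_\HS$, and mean $\langle Q^\circ,\Pi^\perp F\rangle_\HS$. Since $\Pi_1Q^\circ=0$, this mean differs from $\langle Q^\circ,F^\circ\rangle_\HS$ by at most $C\sqrt{1+m}\,\|Q^\circ\|_\HS$, by \eqref{circ}. By \eqref{n2}, $|\langle Q^\circ,F^\circ\rangle_\HS|\lesssim\beta^{-N}T|r|\,|f|_*$ for all $f\in V$. Apply the Haar argument to each of the $n$ monomials $r$. By linearity, the second term is
\[
 \tO\Big(\beta^{-N}\sqrt T\,|r|\,\big(\|f\|_\sharp+\sqrt T\,|f|_*\big)\Big)
\]
for all $r$ and $f$. Finally, by Lemma \ref{ou} and the definition of $\beta$,
\begin{equation}\label{rsmall}
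 \beta^{-N}\sqrt T\,|r|\lesssim\sqrt\beta\,\|v_r\| ,
\end{equation}
and the second claim follows.
\proofend

\begin{Lem}\label{split}
On an extension of the probability space there are independent Wiener processes $\tW$ and $B$, with $\tW=W$ on $[0,1]$, and a likely event with the following property. Put $\tv_r:=q_r*(\mu+\dd\tW)$. On this event, a.s.\ for each $r$ and each $f\in V$,
\begin{gather}
 \|v_r-\tv_r\|+\Big|\int v_r\,\dd W-\int\tv_r\,\dd\tW\Big|\lesssim\sqrt\beta\,\|v_r\|,\label{s1}\\
 |S(f)+\sqrt T\,B(f)|\lesssim\|f\|_\flat .\label{s2}
\end{gather}
\end{Lem}

\noindent{\bf Proof.}
Let $W_1$ be an independent copy of $W$. Define $\tW$ and $\check W$ on $[0,T]$ by
\[
 \int y\,\dd\tW:=\int\Pi y\,\dd W+\int\Pi^\perp y\,\dd W_1,\qquad
 \int y\,\dd\check W:=\int\Pi^\perp y\,\dd W+\int\Pi y\,\dd W_1 .
\]
These are independent Wiener processes, and $\tW=W$ on $[0,1]$.

By \eqref{QQ}, $v_r-\tv_r=Q^\circ\Pi^\perp(\dot W-\dot W_1)$. Since $q_r*\mu\in\cK$ and $I_W(\Pi Q\Pi)=I_{\tW}(\Pi Q\Pi)$, we also have
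\[
 \int v_r\,\dd W-\int\tv_r\,\dd\tW=(I_W-I_{\tW})(Q-\Pi Q\Pi),\qquad\|Q-\Pi Q\Pi\|_\HS\leq2\|Q^\circ\|_\HS .
\]
Applying the tail bounds to the monomials $r$ and using \eqref{rsmall}, we obtain \eqref{s1}.

Let $\zeta_l:=T^{-1/2}\int\ee^{-\ii\omega_lt}\,\dd W(t)$, and define $\check\zeta_l$ from $\check W$ in the same way. We first compare $S(f)$ with $I_{\check W}(F^\circ)$. We have
\[
 F^\circ=\Pi_1F^\circ+(\Pi^\perp+\Pi_0)F^\circ(\Pi^\perp+\Pi_0),\qquad I_W(\Pi^\perp F^\circ\Pi^\perp)=I_{\check W}(\Pi^\perp F^\circ\Pi^\perp).
\]
Hence \eqref{circ} and the Haar argument give
\[
 S(f)-I_{\check W}(F^\circ)=\int_0^\infty fH\,\dd t+\tO(\|f\|_\sharp),\qquad
 H(t):=\sum_{l\text{ resonant}}\ee^{-\ii\omega_lt}\big(|\zeta_l|^2-|\check\zeta_l|^2\big).
\]
The resonant frequencies are bounded by $C$. So at each $t$, the function $H$ and its derivative are quadratic Gaussian polynomials with second moment at most $C\beta T$. Put $L_1:=2L\log T$. By hypercontractivity and Minkowski's inequality, it is likely that $\Var(H1_{[0,L_1]})\lesssim\sqrt{\beta T}$ and $\sup|H|\lesssim T$. The Fourier transform of $H1_{[0,L_1]}$ is then $\tO(\sqrt{\beta T}/(1+|\omega|))$. Plancherel's formula and \eqref{n2} give
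\[
 \Big|\int_0^\infty fH\,\dd t\Big|\lesssim\sqrt{\beta T}\,|f|_*+T\int_{L_1}^\infty|f|\,\dd t\lesssim\sqrt{\beta T}\,|f|_* .
\]

It remains to construct $B$ from $\check W$. With $f^c(\omega):=\int_0^\infty f(t)\cos(\omega t)\,\dd t$,
\[
 I_{\check W}(F^\circ)=f^c(0)(\check\zeta_0^2-1)+\sum_{l\geq1}2f^c(\omega_l)(E_l-1),
\]
where the $E_l:=|\check\zeta_l|^2$ are independent standard exponential variables. Divide $\RR_+$ into blocks of length $\lceil T\rceil$. On each block separately, apply the theorem of Koml\'os, Major and Tusn\'ady \cite{KMT} to the variables $E_l-1$, using new independent randomness. We obtain a Wiener process $U$ on $\RR_+$, independent of $\tW$, with the following property. Let $D_i(x)$ be the difference between the partial sum of the $E_l-1$ and the increment of $U$, both taken from the beginning of the $i$-th block up to $x$. Then the processes $D_i$ are independent, and $\PP(\sup|D_i|>y\log T)\leq C\ee^{-y/C}$. Define
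\[
 \sqrt T\,B(f):=-\int_0^\infty2f^c(2\pi x/T)\,\dd U(x).
\]
The right-hand side has variance $T\|f\|_2^2$, so this defines a Wiener process $B$, independent of $\tW$.

Apart from the term with $l=0$, the quantity $I_{\check W}(F^\circ)+\sqrt T\,B(f)$ is the sum of the independent centred variables $\int2f^c(2\pi x/T)\,\dd D_i(x)$. The $i$-th block corresponds to a frequency interval $\mathcal I_i$ of length between $2\pi$ and $4\pi$. Integration by parts bounds the $i$-th variable by $C\sup|D_i|\,\|f^c\|_{H^1(\mathcal I_i)}$. Moreover,
\[
 \sum_i\|f^c\|_{H^1(\mathcal I_i)}^2\leq C\|(1+t)f\|_2^2 .
\]
By Bernstein's inequality, the Haar argument applies with $s=\log T$. It gives $|I_{\check W}(F^\circ)+\sqrt T\,B(f)|\lesssim\|f\|_\sharp$, and \eqref{s2} follows.
\proofend

\noindent{\bf Proof of Theorem \ref{main}.}
We apply Lemma \ref{coupling}. For $a\in\Theta(\sigma,\eta)$, let $\cA_a$ be the set of paths $X$ for which $W$ belongs to the events of Lemmas \ref{ou}, \ref{quad} and \ref{cross}. These events involve only $a$ and $W$. Let $\cB_a$ be the set of observations in $\cO_T\otimes\cG_T$ such that
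\begin{itemize}
\item the observed degree is $n(a)$;
\item $\tW$ belongs to the event of Lemma \ref{ou};
\item $B$ belongs to the likely event, given by the Haar argument, on which $|B(f)|\lesssim\|f\|_\sharp$ for $f\in V$ and $|B(e)|\lesssim1$ for $e\in\cT$.
\end{itemize}
Couple the experiments by Lemma \ref{split}. Let $\Omega_a$ be the event that the two observations lie in $\cA_a$ and $\cB_a$ and that the event of Lemma \ref{split} occurs. All these events are likely.

Fix $a'\in\Theta(\sigma,\eta)$. We work on $\Omega_a$, and assume that the first observation lies in $\cA_{a'}$ or the second in $\cB_{a'}$. Identities between stochastic integrals hold under both parameters, because the laws concerned are equivalent. Use the notation of Lemma \ref{RN}; note that $\|\psi\|\leq C$. Put $c:=c_{a'}-c_a$ and define $f$ by
\[
 \widehat f=g'/g-1=\exp(\widehat c)-1 .
\]
By Lemma \ref{det}(i), $f$ and $c$ are short. We first show that $n'=n$ and that, with $r:=P'-P$ and $v:=v_r$,
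\begin{equation}\label{local}
 \|v\|\lesssim1,\qquad\|f\|_2+\|c\|_2\lesssim T^{-1/3},\qquad|f|_*+|c|_*\lesssim T^{-1/2}.
\end{equation}
It suffices to prove the last two bounds for one of $f$ and $c$. Indeed, if one of the two transforms is uniformly small on the imaginary axis, then the two are comparable there, since $\widehat c$ is continuous and vanishes at infinity. Once $n'=n$ is known, we have $h'/h=(1+r/P)(1+\widehat f)$, and hence
\begin{equation}\label{u}
 u=v+f*\xi+f*v .
\end{equation}

\emph{Step 1: the case where $X\in\cA_{a'}$, preliminary bounds.}
By Lemma \ref{det}(ii), $h'/h-1=r_1/P+\widehat k$ with $\|k\|_V\lesssim1$. Thus $u=v_{r_1}+k*\xi$. Put $\rho:=\|k\|_2\lesssim1$. By \eqref{n1}, \eqref{n3} and \eqref{q2},
\[
 \|k\|_\sharp\lesssim\rho^{1/2}+T^{-2},\qquad\|k\|_\flat^2\lesssim1+\beta T\rho^2,\qquad\|k*\xi\|^2\geq T\rho^2-\tO(\sqrt T\rho+1).
\]
Lemma \ref{cross} gives $2|\langle v_{r_1},k*\xi\rangle|\leq\frac12\|v_{r_1}\|^2+\tO(\|k\|_\flat^2)$. Since $\beta$ is small,
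\[
 \|u\|^2\geq\tfrac12\|v_{r_1}\|^2+\tfrac12T\rho^2-\tO(1).
\]
So, with $M:=1+\|u\|$, we have $\|v_{r_1}\|+\sqrt T\rho\lesssim M$. By Lemma \ref{ou} and \eqref{q1},
\[
 \Big|\int u\,\dd W\Big|\lesssim M+T^{1/4}M^{1/2}.
\]
Interchanging $a$ and $a'$ replaces $u$ by $-u$, so the same bound holds for $\int u\,\dd W'$. By \eqref{WW}, the difference of these two integrals is $\|u\|^2-\langle u,\psi\rangle$. Therefore $M^2\lesssim M+T^{1/4}M^{1/2}$. Using Lemma \ref{ou} once more, we conclude that
\[
 \|u\|\lesssim T^{1/6},\qquad\rho+|r_1|\lesssim T^{-1/3}.
\]
On the line $\Re\lambda=-1/(2L)$ we now have $|r_1/P|\lesssim T^{-1/3}$ and $|\widehat k|\leq(\|k\|_1\|k\|_w)^{1/2}\lesssim T^{-1/6}$. Moreover, $h'/h\to1$ at infinity to the right of this line. Rouch\'e's theorem gives $n'=n$. Hence
\[
 r_1/P+\widehat k=(g'/g)\,r/P+\widehat f .
\]
Multiplying by $g/g'$ and using Lemma \ref{det}(ii), we get $|r|\lesssim|r_1|$. Applying the same lemma to $(g'/g)\,r/P$, we get $\|k-f\|_V\lesssim|r|$. Consequently
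\[
 \|f\|_2+\|f\|_1\lesssim T^{-1/3},\qquad\|f\|_\sharp\lesssim T^{-1/6}.
\]

\emph{Step 2: the case where $X\in\cA_{a'}$, sharp bounds.}
We have $v=\nu_r*X$, and $\sqrt T\|\nu_r\|_w\lesssim\|v\|$ by Lemmas \ref{det}(iii) and \ref{ou}. Apply \eqref{q4} to $\nu_r$, for both $a$ and $a'$. By \eqref{WW} this gives $|\langle v,u\rangle|\lesssim\|v\|$. On the other hand, by \eqref{u} and Lemma \ref{cross},
\[
 \langle v,u\rangle\geq(1-\|f\|_1)\|v\|^2-\tO(\|v\|\,\|f\|_\flat).
\]
Hence
\begin{equation}\label{boot1}
 \|v\|\lesssim1+\sqrt{\beta T}\,|f|_* .
\end{equation}
Let $e\in\cT$. By \eqref{WW}, $e*\xi=e*\xi'-(e*\nu_0)*X$. Here $\|e*\nu_0\|_w\lesssim1$ and $\|e*u\|\lesssim T^{1/6}$. So \eqref{q1} and \eqref{q4} for $a'$ give $|\int(e*\xi)\,\dd W'|\lesssim\sqrt T$. Also $|S(e)|+\|e*\xi\|\lesssim\sqrt T$, and therefore $|\langle e*\xi,u\rangle|\lesssim\sqrt T$. By \eqref{u} and \eqref{q3},
\[
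 \langle e*\xi,u\rangle=T(e,f)+\tO\big(\sqrt T(1+\|v\|)\big).
\]
Now \eqref{n4} yields $\sqrt T\,|f|_*\lesssim1+\|v\|$. Since $\beta$ is small, this and \eqref{boot1} prove \eqref{local}.

\emph{Step 3: the case where the second observation lies in $\cB_{a'}$.}
Here $n'=n$ by definition. By Lemma \ref{RN}, $B(y)-B'(y)=\sqrt T\,(y,c)$ for each $y\in L^2(\RR_+)$. Taking $y=c$ and using \eqref{n3}, we get $\sqrt T\|c\|_2^2\lesssim\|c\|_2^{1/2}+T^{-2}$, so $\|c\|_2\lesssim T^{-1/3}$. Taking $y\in\cT$ and using \eqref{n4}, we get $|c|_*\lesssim T^{-1/2}$.

The process $\tv=\tv_r=\sum_ir_iZ_i$ is the same function of the observation under $a$ and under $a'$. By Lemma \ref{ou} for both parameters,
\[
 \|\tv\|^2-\langle\tv,\psi\rangle=\int\tv\,\dd\tW'-\int\tv\,\dd\tW=\tO(\|\tv\|).
\]
Thus $\|\tv\|\lesssim1$, and \eqref{s1} gives $\|v\|\lesssim1$. So \eqref{local} holds in this case too.

\emph{Step 4: comparison of the likelihood ratios.}
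By \eqref{local}, \eqref{n1} and \eqref{n3},
\[
 \|f\|_1+\|c\|_1\lesssim T^{-1/3},\qquad\|f\|_\sharp\lesssim T^{-1/6},\qquad\|f\|_\flat\lesssim\sqrt\beta .
\]
So \eqref{q2} gives
\[
 \|f*\xi\|^2=T\|f\|_2^2+\tO(T^{-1/12}),\qquad\text{and in particular}\quad\|f*\xi\|\lesssim T^{1/6}.
\]
Insert \eqref{u} into the formula for $\Lambda_\cE$:
\begin{align*}
 \Lambda_\cE={}&-\int(v-\psi)\,\dd W-\tfrac12\|v-\psi\|^2-S(f)-\tfrac12\|f*\xi\|^2\\
 &-\langle v-\psi,f*\xi\rangle-\int(f*v)\,\dd W-\langle f*v,\,v-\psi+f*\xi\rangle-\tfrac12\|f*v\|^2 .
\end{align*}
Each term in the second line is $\tO(\sqrt\beta)$. For the first this is Lemma \ref{cross}, as $\psi\in\cK$. For the last two use $\|f*v\|\leq|f|_*\|v\|\lesssim T^{-1/2}$. For the stochastic integral, apply \eqref{q4} to $f*\nu_r$, which gives the bound $\tO(T^{-1/2}+\sqrt T|r|)=\tO(\sqrt\varepsilon)$.

Since $\psi$ is supported in $[0,1]$, we have $\int\psi\,\dd W=\int\psi\,\dd\tW$. Lemma \ref{split} therefore shows that
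\[
 \Lambda_\cE-\Lambda_{\cO\cG}=\sqrt T\,B(f-c)-\tfrac T2\big(\|f\|_2^2-\|c\|_2^2\big)+\tO(\sqrt\beta).
\]
Finally, $f-c=\sum_{j\geq2}c^{*j}/j!$. Hence
\[
 \|f-c\|_2\lesssim|c|_*\|c\|_2\lesssim T^{-5/6},\qquad\Var(f-c)\lesssim\|c\|_1\Var c\lesssim T^{-1/3}.
\]
By \eqref{n3}, $\sqrt T\,|B(f-c)|\lesssim T^{-1/12}$. Also $T\big|\|f\|_2^2-\|c\|_2^2\big|\lesssim T^{-1/6}$. Thus $|\Lambda_\cE-\Lambda_{\cO\cG}|\lesssim\sqrt\beta$, and Lemma \ref{coupling} applies with $\alpha=C/T$ and $\kappa=\tO(\sqrt\beta)$.
\proofend

\noindent{\bf Proof of Theorem \ref{global}.}
Let $C_1$ be the constant in Theorem \ref{main}, and put $D:=(2C_1+1)(4N+2)$.

(i) We have $\log T\leq1/s_{k-1}$ and $s_k=s_{k-1}^D\geq1/T$ for $1\leq k\leq K$. So on $\Theta_k:=\Theta(s_{k-1},s_k)$ the bound of Theorem \ref{main} is at most $2C_1s_{k-1}\leq2C_1/\log T$. For each $k$, choose Markov kernels in both directions whose errors on $\Theta_k$ are at most $3C_1/\log T$. To pass from $\cE_T$ to $\cF_T$, draw $k$ and apply the $k$-th kernel. To pass from $\cF_T$ to $\cE_T$, apply the kernel belonging to the observed $k$.

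The strips $-s_{k-1}<\Re\lambda<-s_k$ are disjoint, so each $a\in\cM_R$ lies outside $\Theta_k$ for at most $N$ indices $k$. Both errors are therefore at most $N/K+3C_1/\log T$, uniformly on $\cM_R$. Since $K\sim\log\log T/\log D$, the claim follows.

(ii) At least one of $N+1$ disjoint strips contains no root, so the classes cover $\cM_R$. With $\sigma=T^{-\kappa_{k-1}}$ and $\eta=\sigma^D\geq1/T$, the bound of Theorem \ref{main} is at most $2C_1(\log T)^{C_1}\sigma^{C_1+1}\leq CT^{-\kappa_0}$.
\proofend

\noindent{\bf Proof of Corollary \ref{stab}.}
The measure $a^\circ$ belongs to $\cM_{R'}$, and all its characteristic roots have real part at most $-\sigma$. With the cut $0$ we have $n(a^\circ)=0$ and $g_{a^\circ}=g_a$. As $X_0=0$, the factor $\cO_T$ for $a^\circ$ is pure noise. Theorem \ref{main}, with $R'$ in place of $R$, thus bounds the distance between $\cE_T^\circ$ and $\cG_T$. This bound is preserved when both experiments are multiplied by $\cO_T$. Theorem \ref{main} for $a$ and the triangle inequality give the claim.
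\proofend

\noindent{\bf Proof of Corollary \ref{oracle}.}
By Theorem \ref{main}, $\mathfrak R_\cE$ is within $d_T$ of the minimax risk in $\cO_T\otimes\cG_T$ over $\Theta$. This risk is at most $\mathfrak R_\cO$, since the second factor may be ignored. On a subfamily with constant $g_a$, the second factor is independent of the first and its law does not depend on the parameter. If $P_a$ runs through $\cP$ on this subfamily, the risk is therefore also at least $\mathfrak R_\cO$.
\proofend

\end{document}
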